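\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fo}{\mathcal{L}_{\mathit{FO}}}
\newcommand{\ldk}{\mathcal{L}_{\mathit{DK}}}
\newcommand{\lr}{\mathcal{L}_{\mathit{DKR}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\new}{\mathbf{new}\ }
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\gate}{\mathsf{g}}
\newcommand{\f}[1]{\mathsf{#1}}

\title{An Optimal First-Order Translation for Loop-Free Knowledge-Based Programs with Perfect or Imperfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Optimal First-Order Translation for Knowledge-Based Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Belardinelli, Boureanu, Malvone and Rajaona reduce the verification of loop-free knowledge-based programs to first-order validity. Their translation assumes perfect recall and public choices, and it can be exponentially large. We give a translation of size $O(nd)$, where $n$ is the size of the input, $d\le n$ is its modal depth accumulated through tests, and a variable counts as one symbol. It works over every domain with equality and at least two elements. Each command may specify which agents remember an overwritten value or see a choice. We prove a matching lower bound, for $d\ge 7$ and $n$ at least a constant multiple of $d$, on all translations that are correct under every interpretation. The optimal worst-case size of such a translation is therefore $\Theta(n^2)$. We also determine the trade-off between size and quantifier alternation for positive formulas, and we obtain polynomial translations with common knowledge over finite domains, pure equality and the rational order.
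\end{abstract}

\section{Introduction \& Preliminaries}\label{sec:intro}

One way to verify what agents know about the execution of a program is to express the property in the first-order theory of the program's data and to call a decision procedure. In this work, we determine how large the resulting first-order formula has to be. We begin with the notions needed to explain the result.

\paragraph{\bf Program-Epistemic Logics.}
In the setting of Gorogiannis, Raimondi and Boureanu~\cite{GRB}, every agent sees some of the program's variables. An agent knows a fact if the fact holds in all possible states that look the same to her. Belardinelli, Boureanu, Malvone and Rajaona~\cite{BBMR} developed this into a multi-agent logic $\ldk$, with knowledge operators $K_a$, announcements $[\beta]$, and modalities $\square_P$ for loop-free programs that can test knowledge. Their main theorem gives, for a first-order initial condition $\phi$ and a formula $\alpha\in\ldk$, a first-order formula $\tau(\phi,\alpha)$ such that
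\begin{equation}\label{eq:source}
\sem{\phi}\models\alpha\quad\text{iff}\quad\sem{\phi}\models_{\mathit{FO}}\tau(\phi,\alpha).
\end{equation}
Here $\sem{\phi}$ is the set of states satisfying $\phi$. The same formula works for every interpretation of the base language.

\textit{Size.} The translation $\tau$ inserts a copy of the current model's description at each $K_a$, and it adds each translated test to that description. It also copies the postcondition at each choice. Both tests and choices can thus make it exponentially large.

\textit{Recall.} In~\cite{BBMR}, agents never forget and they see how each choice is resolved. In~\cite{GRB}, they keep no history and choices are hidden. A verification method for semantics between these two is left as future work in~\cite{BBMR}.

\paragraph{\bf Our Work: The Exact Cost of the Reduction.}
We obtain~\eqref{eq:source} for a larger logic, with a formula whose size is optimal up to a constant factor. We first compile the input into a circuit of linear size, in which the descriptions of models are shared. We then evaluate the circuit with one linear-size piece of formula per level of modal depth. For the lower bound, we show that two agents can force any translation to spend a linear number of quantifiers on each level.

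\paragraph{\bf Contributions.}
Throughout, programs are loop-free, the base language has equality, and domains have at least two elements.
\begin{enumerate}
\item We extend $\ldk$ to a logic $\lr$ in which recall and the visibility of choices are specified for each command (Sections~\ref{sec:logic} and~\ref{sec:programs}).
\item We translate inputs of size $n$ and depth $d$ into prenex formulas of size $O(nd)$ with $2d+1$ quantifier blocks. The size is linear at bounded depth and always at most quadratic. Hence verification is polynomial-time equivalent to the first-order theory of the data (Section~\ref{sec:translation}).
\item For $d\ge7$ and $n$ at least a constant multiple of $d$, we show that a formula satisfying~\eqref{eq:source} under every interpretation may need $\Omega(nd)$ quantifiers and $\Omega(d)$ blocks. This already happens with two agents and no programs (Section~\ref{sec:lower}).
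\item For positive formulas, we show that $O(k)$ blocks allow size $2^{O(n/k)}n^{O(1)}$, and that the exponent is optimal in the same sense. We also add common knowledge at polynomial cost over structures with at most $2^{r^{O(1)}}$ orbits of $r$-tuples (Section~\ref{sec:further}).
\end{enumerate}

\section{Logical Languages $\fo$ and $\lr$}\label{sec:logic}

\subsection{Syntax}

\paragraph{\bf Agents and variables.}
Let $Ag$ be a finite set of agents. Each variable comes with a group of observers, and $\mathbf{o}_a$ is the set of variables observed by $a$. An input declares a finite non-empty set $\pv$ of program variables.

\paragraph{\bf First-order logic.}
We take any first-order signature with equality, and write $e$ for its terms and $\pi$ for its quantifier-free formulas. The language $\fo$ closes the latter under $\neg$, $\wedge$ and $\forall$. Other connectives are abbreviations. A prenex formula \emph{has $k$ blocks} if its prefix can be cut into $k$ runs of quantifiers of the same kind.

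\begin{definition}
The formulas of $\lr$ are given by
\[
\alpha::=\pi\mid\neg\alpha\mid\alpha\wedge\alpha\mid K_a\alpha\mid\square_P\alpha ,
\]
where $a\in Ag$ and $P$ is a program, as defined in Section~\ref{sec:programs}. We write $\hat K_a$ for $\neg K_a\neg$.
\end{definition}

\subsection{Semantics}

An \emph{interpretation} is a structure for the signature whose domain $\D$ has at least two elements. A \emph{state} is a finite partial map from variables to $\D$, and a \emph{model} is a set of states. We put $s\approx_a s'$ if $s$ and $s'$ restrict to the same partial map on $\mathbf{o}_a$. For $\phi\in\fo$ with free variables in $\pv$, the model $\sem{\phi}$ consists of the states $s:\pv\to\D$ with $s\models_{\mathit{FO}}\phi$.

\begin{definition}
For $s\in W$, the relation $(W,s)\models\alpha$ has the usual clauses for $\pi$, $\neg$ and $\wedge$, together with
\begin{align*}
(W,s)\models K_a\alpha &\ \text{ iff }\ (W,s')\models\alpha\text{ for all }s'\in W\text{ with }s'\approx_a s,\\
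(W,s)\models\square_P\alpha &\ \text{ iff }\ (F(P,W),s')\models\alpha\text{ for all }s'\in R_W(P,s).
\end{align*}
Here $R_W(P,s)$ is defined below and $F(P,W)=\bigcup_{s\in W}R_W(P,s)$. We write $W\models\alpha$ and $W\models_{\mathit{FO}}\psi$ for truth at all states of $W$.
\end{definition}

\section{Programming Language}\label{sec:programs}

\begin{definition}
Programs are given by the following grammar, where $\beta\in\lr$ and $H\subseteq Ag$:
\[
P::=\beta?\mid\new x\mid x:=_H e\mid P;P\mid P\sqcup_H P .
\]
\end{definition}
The variables declared by $\mathbf{new}$ are pairwise distinct and lie outside $\pv$. Such a variable is \emph{available} from its declaration to the end of the innermost subformula $\square_P\beta$, or branch of a choice, that contains the declaration. Program variables are available everywhere. Only available variables may be used.

\paragraph{\bf Relational semantics.}
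Each occurrence $c$ of an assignment or a choice has its own \emph{record} $r_c$. This is a variable that does not appear in the text, and its observers are the group $H$ written at $c$. Fix two distinct elements $0,1\in\D$.

\begin{definition}
For $s\in W$, and with $c$ the occurrence under consideration,
\begin{align*}
R_W(\beta?,s)&=\{s\}\text{ if }(W,s)\models\beta,\text{ and }\varnothing\text{ otherwise},\\
R_W(\new x,s)&=\{s[x\mapsto u]\mid u\in\D\},\\
R_W(x:=_He,s)&=\{s[r_c\mapsto s(x),\,x\mapsto s(e)]\},\\
R_W(P_1;P_2,s)&=\textstyle\bigcup_{s'\in R_W(P_1,s)}R_{F(P_1,W)}(P_2,s'),\\
R_W(P_1\sqcup_HP_2,s)&=\{s'[r_c\mapsto0]\mid s'\in R_W(P_1,s)\}\\
&\quad\cup\{s'[r_c\mapsto1]\mid s'\in R_W(P_2,s)\}.
\end{align*}
\end{definition}
The value of a choice record is only ever compared with its value in another state. Truth is therefore independent of which elements are called $0$ and $1$.

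\begin{remark}
The logic $\ldk$ is a fragment of $\lr$. In an assignment, let $H$ be the observers of $x$, and in a choice let $H=Ag$. Read $\new x\cdot P$ as $\new x;P$, read $[\beta]\alpha$ as $\square_{\beta?}\alpha$, and read $\forall x_1\dots x_j\cdot\alpha$ as $\square_{\new x_1;\dots;\new x_j}\alpha$, after renaming bound variables apart. The last convention also makes $\fo$ a fragment. Our declarations enlarge the model in which later commands run. This follows Definitions~7 and~8 of~\cite{BBMR}; their Definition~6 omits the enlargement.
\end{remark}

\begin{remark}
With $H=\varnothing$ everywhere, nobody sees the records. Assignment then acts as overwriting and choice as plain union, as in~\cite{GRB}. Other groups give intermediate semantics. For instance, a group retains just the previous value of $x$ if it observes a variable $x'$ and each update is written $x':=_\varnothing x;\ x:=_\varnothing e$. Note that an agent who observes a record also learns that its command was executed.
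\end{remark}

\paragraph{\bf Size and depth.}
An \emph{instance} is a pair $(\phi,\alpha)$ with $\phi\in\fo$ and $\alpha\in\lr$, together with the declaration of $\pv$, which contains the free variables of both. Its \emph{size} $n$ is its number of symbols. In all formulas, a variable or an agent counts as one symbol. Groups are written out at declarations and in the subscripts $H$, either as lists or as the single symbol $Ag$. Depth is defined by
\begin{align*}
d(\pi)&=0, & d(\new x)=d(x:=_He)&=0,\\
d(\neg\alpha)&=d(\alpha), & d(\beta?)&=d(\beta),\\
d(\alpha\wedge\beta)&=\max(d(\alpha),d(\beta)), & d(P_1\sqcup_HP_2)&=\max(d(P_1),d(P_2)),\\
d(K_a\alpha)&=1+d(\alpha), & d(P_1;P_2)&=d(P_1)+d(P_2),
\end{align*}
and $d(\square_P\alpha)=1+d(P)+d(\alpha)$. The \emph{depth of the instance} is $d=d([\phi]\alpha)$, so $1\le d\le n$. A program whose tests are all quantifier-free base formulas has depth $0$, however long it is.

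\begin{definition}\label{def:translation}
A \emph{translation} of $(\phi,\alpha)$ is a formula $\psi\in\fo$, with free variables in $\pv$, such that under every interpretation $\sem{\phi}\models\alpha$ iff $\sem{\phi}\models_{\mathit{FO}}\psi$.
\end{definition}

\section{Translating $\lr$ to $\fo$}\label{sec:translation}

We use $0$ and $1$ as constant symbols until the proof of Theorem~\ref{thm:main}, where they are removed.

\begin{definition}
A \emph{circuit} over a finite set $X$ of variables is a list of \emph{gates}. Each gate is a quantifier-free formula over $X$, or has one of the forms $\neg g$, $g\wedge g'$ and $\forall Y\cdot g$, where $g,g'$ are earlier gates and $Y\subseteq X$. Gates are evaluated at valuations $\sigma:X\to\D$ in the usual way.

The \emph{depth} of a gate is the largest number of quantifier gates on a path starting at it. The \emph{size} of the circuit is $|X|$ plus the number of gates plus the total length of its quantifier-free formulas. The sets $Y$ are not counted.
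\end{definition}

\subsection{From Instances to Circuits}

Fix an instance of size $n$ and depth $d$. We compile the formula $[\phi]\alpha$.

\paragraph{\bf Cells.}
The variables of the circuit are called \emph{cells}. Every program variable, declared variable and record $x$ owns a value cell, also written $x$, and a flag cell $f_x$. For every assignment $c$ to $x$, it owns a further value cell $v_c$. Thus $|X|=O(n)$.

A declaration of $x$ \emph{introduces} the cells $x,f_x$. An assignment $c$ introduces $v_c,r_c,f_{r_c}$, and a choice $c$ introduces $r_c,f_{r_c}$. Let $Y_P$ be the set of cells introduced in $P$ outside its tests. For a subformula $\square_P\beta$ and $v\in Y_P$, the \emph{scope} $I_v$ is the interval of the text that begins after the command introducing $v$ and ends at the end of $\beta$. In particular, a scope that begins in the left branch of a choice in $P$ includes the right branch. For $x\in\pv$, the scope of $x$ and $f_x$ is the whole text.

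An \emph{environment} $\rho$ is a partial map that sends a variable to one of its value cells. A valuation $\sigma$ is \emph{$\rho$-normal} if every $x\in\dom(\rho)$ satisfies $\sigma(f_x)=1$ or $\sigma(f_x)=\sigma(\rho(x))=0$. It then \emph{decodes} to the state $\sigma^\rho$ that is defined on the $x\in\dom(\rho)$ with $\sigma(f_x)=1$ and gives them the values $\sigma(\rho(x))$. Put
\[
O_a(\rho)=\{\rho(x),f_x\mid x\in\dom(\rho)\cap\mathbf{o}_a\}.
\]
An undefined variable has only one normal encoding. Hence, for $\rho$-normal $\sigma_1,\sigma_2$,
\begin{equation}\label{eq:obs}
\sigma_1^\rho\approx_a\sigma_2^\rho\quad\text{iff}\quad\sigma_1\text{ and }\sigma_2\text{ agree on }O_a(\rho).
\end{equation}
For a gate $C$, the pair $(C,\rho)$ \emph{represents} $W$ if every $\sigma\models C$ is $\rho$-normal and $W=\{\sigma^\rho\mid\sigma\models C\}$.

\paragraph{\bf Compilation.}
Given $(C,\rho)$, a formula $\beta$ compiles to a gate $\gate(\beta,C,\rho)$, and a program compiles to a triple $(T,Z,\rho')$. The gate $T$ says that the program is executed, the gate $Z$ says that it is skipped, and $\rho'$ is the environment afterwards. Write $\pi^\rho$ and $e^\rho$ for the results of replacing each variable $x$ by $\rho(x)$. Let $\f{on}(x,e)$ stand for $f_x=1\wedge x=e$, and $\f{off}(x)$ for $f_x=0\wedge x=0$.

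\begin{definition}\label{def:compile}
The map $\gate$ commutes with $\neg$ and $\wedge$, and
\begin{align*}
\gate(\pi,C,\rho)&=\pi^\rho,\\
\gate(K_a\beta,C,\rho)&=\forall(X\setminus O_a(\rho))\cdot\big(C\to\gate(\beta,C,\rho)\big),\\
\gate(\square_P\beta,C,\rho)&=\forall Y_P\cdot\big(T\to\gate(\beta,C\wedge T,\rho')\big),
\end{align*}
where $P$ compiles to $(T,Z,\rho')$ from $(C,\rho)$ as follows:
\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
P&T&Z&\rho'\\ \hline
\beta?&\gate(\beta,C,\rho)&\top&\rho\\[2pt]
\new x&f_x=1&\f{off}(x)&\rho[x\mapsto x]\\[2pt]
x:=_He&v_c=e^\rho&v_c=\rho(x)&\rho[x\mapsto v_c,r_c\mapsto r_c]\\
&\ \wedge\,\f{on}(r_c,\rho(x))&\ \wedge\,\f{off}(r_c)&\\[2pt]
P_1;P_2&T_1\wedge T_2&Z_1\wedge Z_2&\rho_2\\[2pt]
P_1\sqcup_HP_2&(T_1\wedge Z_2\wedge\f{on}(r_c,0))&Z_1\wedge Z_2&\rho_2[r_c\mapsto r_c]\\
&\ \vee\,(Z_1\wedge T_2\wedge\f{on}(r_c,1))&\ \wedge\,\f{off}(r_c)&
\end{array}
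\]
In the last two cases, $P_1$ compiles to $(T_1,Z_1,\rho_1)$ from $(C,\rho)$. Then $P_2$ compiles to $(T_2,Z_2,\rho_2)$, from $(C\wedge T_1,\rho_1)$ in a sequence and from $(C\wedge Z_1,\rho_1)$ in a choice.
\end{definition}

We start from $C_0=\bigwedge_{x\in\pv}f_x=1$ and the identity $\rho_0$ on $\pv$. The \emph{output gate} is $\gate([\phi]\alpha,C_0,\rho_0)$. Each occurrence in the text is compiled once and adds $O(1)$ gates, so the circuit has size $O(n)$. By induction, the depths of $\gate(\beta,C,\rho)$ and $T$ exceed that of $C$ by at most $d(\beta)$ and $d(P)$ respectively, and $Z$ has depth $0$. All gates therefore have depth at most $d$.

The same induction gives the following independence property. The values of $C$ and $\gate(\beta,C,\rho)$, and decoding under $\rho$, depend only on the cells in scope at the start of the occurrence being compiled. The values of $T$ and $Z$, and decoding under $\rho'$, depend only on these cells and on $Y_P$, which is disjoint from them.

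A \emph{$P$-variant} of $\sigma$ is a valuation that agrees with $\sigma$ outside $Y_P$.

\begin{proposition}\label{prop:compile}
Let an occurrence of $\beta$ or $P$ be compiled from $(C,\rho)$. Suppose that $(C,\rho)$ represents a model $W$ whose states define all the variables available there.
\begin{enumerate}
\item[(a)] If $\sigma\models C$, then $\sigma\models\gate(\beta,C,\rho)$ iff $(W,\sigma^\rho)\models\beta$.
\item[(b)] If $\sigma\models C$, then the $P$-variants of $\sigma$ that satisfy $T$ are $\rho'$-normal, and they decode under $\rho'$ to exactly the states of $R_W(P,\sigma^\rho)$.
\item[(c)] Every $\rho$-normal $\sigma$ has exactly one $P$-variant satisfying $Z$. It is $\rho'$-normal and decodes under $\rho'$ to $\sigma^\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use simultaneous structural induction. Since $C$ does not depend on $Y_P$, items (b) and (c) imply that
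\begin{equation}\label{eq:rep}
(C\wedge T,\rho')\text{ represents }F(P,W),\qquad(C\wedge Z,\rho')\text{ represents }W.
\end{equation}
The assumption on available variables passes to each recursive call: no command undefines a variable, and declarations outside branches and tests are always executed.

\smallskip\noindent Cases $\pi$, $\neg$, $\wedge$. These are immediate.

\smallskip\noindent Case $K_a\beta$. By~\eqref{eq:obs}, the valuations that satisfy $C$ and agree with $\sigma$ on $O_a(\rho)$ decode to exactly the states of $W$ that are $\approx_a$-related to $\sigma^\rho$. Apply (a) to $\beta$.

\smallskip\noindent Case $\square_P\beta$. By (b), the $P$-variants satisfying $T$ decode to the states of $R_W(P,\sigma^\rho)$. They satisfy $C\wedge T$. By~\eqref{eq:rep} and (a), the inner gate evaluates $\beta$ at these states in the model $F(P,W)$.

\smallskip\noindent Case $\beta?$. Here $Y_P=\varnothing$, so (b) follows from (a), and (c) is trivial.

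\smallskip\noindent Case $\new x$. The gate $T$ makes $x$ defined with an arbitrary value. The gate $Z$ gives it the normal encoding of an undefined variable.

\smallskip\noindent Case $x:=_He$. In (b), the variable $x$ and those of $e$ are defined. The gate $T$ stores the old value of $x$ in $r_c$ and the value of $e$ in $\rho'(x)$, as required. In (c), the gate $Z$ leaves $r_c$ undefined and copies $\rho(x)$ into $\rho'(x)$. This preserves normality and the decoded state, whether or not $x$ is defined.

\smallskip\noindent Case $P_1;P_2$. A variant is obtained by choosing values first on $Y_{P_1}$ and then on $Y_{P_2}$. The gates $T_1,Z_1$ do not depend on the second choice. By~\eqref{eq:rep}, $P_2$ is compiled from a pair representing $F(P_1,W)$. Applying (b) twice gives (b), and applying (c) twice gives (c).

\smallskip\noindent Case $P_1\sqcup_HP_2$. Choose values on $Y_{P_1}$, on $Y_{P_2}$ and on the cells of $r_c$, in this order. In the first disjunct of $T$, (b) for $P_1$ produces the states of $R_W(P_1,\sigma^\rho)$, and (c) for $P_2$ leaves them unchanged. The record is then set to $0$. In the second disjunct, (c) for $P_1$ leaves $\sigma^\rho$ unchanged. By~\eqref{eq:rep}, $P_2$ is compiled from a pair representing $W$, so (b) for $P_2$ produces the states of $R_W(P_2,\sigma^\rho)$. The record is then set to $1$. This proves (b). For (c), apply (c) twice and note that $r_c$ stays undefined.\qed
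\end{proof}

\subsection{From Circuits to Formulas}

Listing the quantified sets of all gates could already take $\Theta(n^2)$ symbols. We describe them by one Boolean formula instead.

\begin{definition}
A \emph{selector} for a circuit is a Boolean formula $\f{Sel}(\mathbf z)$. Its variables include a bit $e_g$ for each quantifier gate $g$ and a bit $q_v$ for each $v\in X$. Its satisfying assignments, projected onto these bits, must be exactly the following: for some quantifier gate $g=\forall Y\cdot g'$, the only true $e$-bit is $e_g$, and $q_v$ is true iff $v\in Y$.
\end{definition}

A circuit of size $N$ always has a selector of size $O(N^2)$, namely the disjunction of these assignments. Our circuits have smaller ones.

\begin{lemma}\label{lem:selector}
The circuit of Definition~\ref{def:compile} has a selector of size $O(n)$.
\end{lemma}
\begin{proof}
Number the symbols of $[\phi]\alpha$ from $1$ to $L$. Take bits $t_1,\dots,t_{L+1}$, subject to $t_1$, $\neg t_{L+1}$ and $t_{j+1}\to t_j$ for $j\le L$. They encode a position $t$, with $t_j$ meaning $t\ge j$. The condition $t\in[i,j]$ is then the constant-size formula $t_i\wedge\neg t_{j+1}$.

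Each quantifier gate $g$ comes from its own symbol $K_a$ or $\square$. Require that $e_g$ holds iff $t$ is the position of this symbol, and require $\bigvee_ge_g$. For the agents $a$ in the input and for all variables $x$, including records, add bits with the constraints
\[
o_a\leftrightarrow\bigvee_{g\text{ comes from }K_a}e_g,\qquad
o\leftrightarrow\bigvee_ao_a,\qquad
o_x\leftrightarrow\bigvee_{a\text{ observes }x}o_a .
\]
If the observers of $x$ are given as $Ag$, use $o_x\leftrightarrow o$ instead.

Say that an assignment $c$ to $x$ \emph{overwrites} the cell $\rho(x)$, where $\rho$ is the environment from which $c$ is compiled. The environment at a symbol $K_a$ in position $t$ arises from $\rho_0$ through exactly those commands whose cells have $t$ in their scope. A cell leaves the range of the environment only when one of these commands overwrites it, and it never returns. Flags are never overwritten. Thus $v$ is the current value cell or the flag of a variable in the environment's domain iff
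\[
\f{Cur}_v:=\quad t\in I_v\ \wedge\bigwedge_{c\text{ overwrites }v}t\notin I_{v_c}.
\]
For every cell $v$, owned by $x$, we finally require
\[
q_v\leftrightarrow\big(o\wedge\neg(o_x\wedge\f{Cur}_v)\big)\vee e_{g(v)} .
\]
Here $g(v)$ is the gate of the unique subformula $\square_P\beta$ with $v\in Y_P$, and this disjunct is omitted if there is none. The constraint defines $X\setminus O_a(\rho)$ at a symbol $K_a$, and $Y_P$ at a symbol $\square_P$.

The conjunction of all these constraints is a selector. It has size $O(n)$, because groups are counted in $n$ and each assignment overwrites one cell.\qed
\end{proof}

The next construction uses only one recursive occurrence of the formula being defined. This idea is classical in the elimination of iterated definitions~\cite{FR,Avigad,BJ}. The selector lets us apply it to all the gates of one depth at once.

\begin{proposition}\label{prop:formula}
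Consider a circuit of size $N$ and depth at most $d$, where $d\ge1$, with a selector of size $S$. For each gate, one can compute in polynomial time an equivalent prenex formula of size $O(d(N+S))$. It has $2d+1$ blocks, the first of them existential.
\end{proposition}
\begin{proof}
We simulate a bit $b$ by a first-order variable, which we read as true when $b=1$. Both truth values occur, since $|\D|\ge2$. Let $\mathbf x,\mathbf x',\mathbf y$ be tuples indexed by $X$, and let $\mathbf b,\mathbf b'$ be tuples of bits indexed by the gates. Let $\f{Loc}(\mathbf x,\mathbf b)$ be the conjunction of
\[
b_g\leftrightarrow\pi(\mathbf x),\qquad b_g\leftrightarrow\neg b_{g'},\qquad b_g\leftrightarrow(b_{g'}\wedge b_{g''})
\]
over the gates $g=\pi$, $g=\neg g'$ and $g=g'\wedge g''$ respectively. With $g=\forall Y\cdot g'$ ranging over the quantifier gates, put
\begin{align*}
\f{Own}&=\textstyle\bigvee_g(e_g\wedge b_g),&
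\f{Body}&=\textstyle\bigvee_g(e_g\wedge b'_{g'}),\\
\f{Agr}&=\textstyle\bigwedge_{v\in X}(q_v\vee x_v=x'_v),&
\f{Sel}_i&=\textstyle\f{Sel}\wedge\bigvee_{g\text{ of depth}\le i}e_g,
\end{align*}
and
\[
\f{Chk}=\big(\f{Own}\wedge\mathbf x'=\mathbf y\wedge(\f{Agr}\to\f{Body})\big)\vee\big(\neg\f{Own}\wedge\f{Agr}\wedge\neg\f{Body}\big).
\]
Let $V_0=\f{Loc}$ and, using fresh variables at each level, let
\[
V_i(\mathbf x,\mathbf b)=\f{Loc}(\mathbf x,\mathbf b)\wedge\forall\mathbf z\,\mathbf y\,\exists\mathbf x'\,\mathbf b'\cdot\big(V_{i-1}(\mathbf x',\mathbf b')\wedge(\f{Sel}_i\to\f{Chk})\big).
\]
We claim that $V_i(\mathbf x,\mathbf b)$ holds iff $\f{Loc}(\mathbf x,\mathbf b)$ holds and $b_g$ is the value of $g$ at $\mathbf x$ for every gate $g$ of depth at most $i$.

For $i=0$, this follows by induction along the list of gates. Let $i>0$. For every $\mathbf x'$, the vector of true gate values satisfies $V_{i-1}$, and every vector satisfying $V_{i-1}$ is correct up to depth $i-1$. So a tuple $\mathbf z$ that falsifies $\f{Sel}_i$ imposes no condition. Any other $\mathbf z$ selects a gate $g=\forall Y\cdot g'$ of depth at most $i$. Then $\f{Own}$ is $b_g$, $\f{Body}$ is the value of $g'$ at $\mathbf x'$, and $\f{Agr}$ says that $\mathbf x'$ agrees with $\mathbf x$ outside $Y$.
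\begin{itemize}
\item If $b_g$ is true, the condition says that $g'$ holds at every $\mathbf y$ that agrees with $\mathbf x$ outside $Y$.
\item If $b_g$ is false, it says that $g'$ fails at some $\mathbf x'$ that agrees with $\mathbf x$ outside $Y$.
\end{itemize}
The quantified conjunct therefore says exactly that $\mathbf b$ is correct on the quantifier gates of depth at most $i$. Then $\f{Loc}$ gives correctness on the other gates of depth at most $i$, which proves the claim.

Hence $g$ is equivalent to $\exists\mathbf b\cdot(V_d(\mathbf x,\mathbf b)\wedge b_g)$. Each level adds $O(N+S)$ symbols and contains the previous level once, positively. Moving the quantifiers to the front gives the block pattern $\exists(\forall\exists)^d$.\qed
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
From an instance $(\phi,\alpha)$ of $\lr$ of size $n$ and depth $d$, one can compute in polynomial time a prenex formula $\tau^*(\phi,\alpha)\in\fo$ of size $O(nd)$, with $2d+1$ blocks and free variables in $\pv$, such that under every interpretation and for every $s\in\sem{\phi}$,
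\[
(\sem{\phi},s)\models\alpha\quad\text{iff}\quad s\models_{\mathit{FO}}\tau^*(\phi,\alpha).
\]
In particular, $\tau^*(\phi,\alpha)$ is a translation of $(\phi,\alpha)$. The constant in the size bound is independent of the signature and of the number of agents.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:selector} and Proposition~\ref{prop:formula} give a formula $\theta$ of size $O(nd)$ that is equivalent to the output gate. The pair $(C_0,\rho_0)$ represents $\sem{\top}$, and $F(\phi?,\sem{\top})=\sem{\phi}$. Let $s\in\sem{\phi}$, and let $\sigma\models C_0$ be any valuation extending $s$. By Proposition~\ref{prop:compile},
\[
\sigma\models\theta\quad\text{iff}\quad(\sem{\top},s)\models[\phi]\alpha\quad\text{iff}\quad(\sem{\phi},s)\models\alpha .
\]
This holds for every choice of distinct elements $0,1$. Replace these constants by fresh variables $u_0,u_1$, and let $\tau^*(\phi,\alpha)$ be the prenex form of
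\[
\exists u_0\,u_1\,\exists(X\setminus\pv)\cdot(u_0\ne u_1\wedge C_0\wedge\theta).
\]
The added quantifiers join the first block of $\theta$.\qed
\end{proof}

\begin{corollary}\label{cor:complexity}
For each fixed interpretation, deciding $\sem{\phi}\models\alpha$ is polynomial-time many-one equivalent to deciding the first-order theory of that interpretation.
\end{corollary}
\begin{proof}
Map $(\phi,\alpha)$ to $\forall\pv\cdot(\phi\to\tau^*(\phi,\alpha))$, and map a sentence $\chi$ to $(\top,\chi)$.\qed
\end{proof}

For example, verification is PSPACE-complete over the Booleans, $(\mathbb N,=)$ and $(\mathbb Q,<)$, because their theories are~\cite{Stockmeyer,FG}. It is in EXPSPACE over the ordered field of reals, by~\cite{BKR}.

\section{Optimality of the Translation}\label{sec:lower}

We construct short instances that distinguish two finite interpretations which no short first-order sentence distinguishes. The interpretations come from the parity construction of Cai, F\"urer and Immerman~\cite{CFI}, applied to the product of a tree and a path.

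\subsection{The Interpretations}

Fix $w,h\ge1$ and $M\ge2$, and take the complete ordered $M$-ary tree of height $h$. The graph $\Gamma$ has vertices $(t,i)$, where $t$ is a node of the tree and $1\le i\le w$. \emph{Horizontal} edges join $(t,i)$ to $(t,i+1)$. \emph{Vertical} edges join $(t,i)$ to $(t',i)$, for each child $t'$ of $t$. The vertices $(t,1),\dots,(t,w)$ form the \emph{row} of $t$.

The elements of the structure $\mathfrak A$ are the pairs $(v,E)$, where $v$ is a vertex and $E$ is a set of edges at $v$ of even cardinality. We say that $(v,E)$ lies \emph{above} $v$. For a vertex $v_0$, the structure $\mathfrak A_{v_0}$ is defined in the same way, except that the sets above $v_0$ have odd cardinality. Two elements above adjacent vertices \emph{match} if the edge between these vertices belongs to both of their sets or to neither. The structures have the following relations.
\begin{itemize}
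\item $\f{Hor}(u,u')$: the elements lie above some $(t,i)$ and $(t,i+1)$ respectively, and they match.
\item $\f{Ver}(u,u')$: they lie above some $(t,i)$ and $(t',i)$ respectively, with $t'$ a child of $t$, and they match.
\item $\f{Same}(u,u')$: they lie above the same vertex.
\item $\f{First}(u)$: the element lies above the row of a first child. This relation is used only in Section~\ref{sec:further}.
\end{itemize}

A \emph{section} over a set of vertices chooses an element above each of them, so that the choices at adjacent vertices match. In $\mathfrak A$, the empty edge sets form a section over $\Gamma$. In $\mathfrak A_{v_0}$ there is no section over $\Gamma$. Indeed, the cardinalities of its sets would have an odd sum, although every edge is counted zero or two times.

A \emph{row tuple at $t$} is a section $\mathbf u=(u_1,\dots,u_w)$ over the row of $t$. Let $U_j$ be the set of row tuples, at nodes $t$ of height at least $j$, that extend to a section over the rows of $t$ and of its descendants at distance at most $j$. Then $U_0$ contains all row tuples, and $U_{j+1}\subseteq U_j$. No edge joins the subtrees of different children. So, for $\mathbf u$ at $t$,
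\begin{equation}\label{eq:U}
\begin{split}
\mathbf u\in U_{j+1}\ \text{ iff }\ &t\text{ is not a leaf, and at each child of }t\\
&\text{there is }\mathbf u'\in U_j\text{ with }\textstyle\bigwedge_i\f{Ver}(u_i,u_i').
\end{split}
\end{equation}
The set $U_h$ is non-empty in $\mathfrak A$ and empty in $\mathfrak A_{v_0}$.

\paragraph{\bf A pursuit game.}
A robber starts at $v_0$. In round $j$, his opponent marks at most $m_j$ vertices. The robber then walks along a path that avoids all vertices marked in earlier rounds. He must stop at a vertex that has not been marked in any round so far. The following lemma is the standard argument for these structures~\cite{CFI,Furer}, stated for blocks.

\begin{lemma}\label{lem:game}
If the robber can survive $k$ rounds, then $\mathfrak A$ and $\mathfrak A_{v_0}$ agree on all prenex sentences with $k$ blocks of lengths at most $m_1,\dots,m_k$.
\end{lemma}
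\begin{proof}
Take a simple path from $v$ to $v'$. In every element $(z,E)$, toggle the edges of the path that are incident with $z$. This is an isomorphism $\mathfrak A_v\to\mathfrak A_{v'}$. It keeps each element above its vertex, and it fixes the elements above vertices off the path.

Consider the Ehrenfeucht--Fra\"iss\'e game in which, in round $j$, Spoiler chooses at most $m_j$ elements of one structure and Duplicator answers in the other. Duplicator simulates the robber. When the robber is at $v$, she holds an isomorphism $\iota:\mathfrak A_{v_0}\to\mathfrak A_v$ that keeps elements above their vertices. She maintains that $\iota(u')=u$ for each pair $(u,u')\in\mathfrak A\times\mathfrak A_{v_0}$ chosen so far, and that no chosen element lies above $v$. Initially $\iota$ is the identity.

When Spoiler chooses elements, she marks the vertices below them, moves the robber, and composes $\iota$ with the isomorphism of his path. The earlier pairs are unaffected, as the path avoids their vertices. Away from the robber's new position $v'$, the structures $\mathfrak A$ and $\mathfrak A_{v'}$ have the same induced substructure. She can therefore answer through $\iota$ or $\iota^{-1}$, and the chosen pairs always form a partial isomorphism. Induction on the number of remaining blocks now gives the statement.\qed
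\end{proof}

From now on, $v_0$ is the first vertex in the row of the root.

\subsection{The Lower Bound}

Let $w\ge2$. Agent $a$ observes $x_1,\dots,x_w$, and agent $b$ observes $y_1,\dots,y_w,z$. These are all the program variables. Put $\f{Row}(\mathbf x)=\bigwedge_{i<w}\f{Hor}(x_i,x_{i+1})$, which defines the row tuples, and let
\begin{align*}
\phi_w={}&\f{Row}(\mathbf x)\wedge\f{Row}(\mathbf y)\wedge\f{Ver}(y_1,z)\\
&\wedge\Big(\mathbf x=\mathbf y\vee\big(\f{Same}(z,x_1)\wedge\textstyle\bigwedge_i\f{Ver}(y_i,x_i)\big)\Big).
\end{align*}
Define $\gamma_0=\top$ and
\[
\gamma_{j+1}=\hat K_a(x_1=y_1)\wedge K_a\big(x_1=y_1\to\hat K_b(x_1\ne y_1\wedge\gamma_j)\big).
\]

\begin{lemma}\label{lem:gamma}
The statement $\sem{\phi_w}\models\neg\gamma_h$ is false in $\mathfrak A$ and true in $\mathfrak A_{v_0}$.
\end{lemma}
\begin{proof}
We write states as triples of values for $(\mathbf x,\mathbf y,z)$. We show by induction on $j$ that $\gamma_j$ holds at a state with first component $\mathbf u$ iff $\mathbf u\in U_j$. The case $j=0$ is clear.

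Let $\mathbf u$ be at $t$. As $\f{Ver}$ is irreflexive, the $a$-indistinguishable states with $x_1=y_1$ are the triples $(\mathbf u,\mathbf u,c)$ with $\f{Ver}(u_1,c)$. Each such $c$ lies above $(t',1)$ for a child $t'$ of $t$. Every child occurs in this way, because the horizontal edge at $(t',1)$ can be used to adjust the parity of $c$. So the first conjunct of $\gamma_{j+1}$ says that $t$ is not a leaf.

From $(\mathbf u,\mathbf u,c)$, the $b$-indistinguishable states with $x_1\ne y_1$ are the triples $(\mathbf u',\mathbf u,c)$, where $\mathbf u'$ is a row tuple at $t'$ with $\bigwedge_i\f{Ver}(u_i,u_i')$. The induction step now follows from~\eqref{eq:U}.

Finally, since $h\ge1$, each $\mathbf u\in U_h$ occurs in a state $(\mathbf u,\mathbf u,c)$. Thus $\sem{\phi_w}\models\neg\gamma_h$ iff $U_h=\varnothing$.\qed
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There is a constant $\kappa$ with the following property. For all $d\ge7$ and $n\ge\kappa d$, there is an instance of $\ldk$ of size at most $n$ and depth at most $d$ such that
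\begin{enumerate}
\item every translation has at least $nd/\kappa$ quantifiers;
\item every prenex translation, of any size, needs at least $\lfloor(d-1)/2\rfloor$ blocks.
\end{enumerate}
The instance uses two agents and three binary relations. It has no programs, announcements or quantifiers. Both bounds hold even if correctness is required only under finite interpretations.
\end{theorem}
\begin{proof}
Let $h=\lfloor(d-1)/2\rfloor\ge3$. The instance $(\phi_w,\neg\gamma_h)$ has depth $2h+1\le d$. Its size is at most $\kappa_0(w+h)$ for a constant $\kappa_0\ge1$. Take $w=\lfloor n/(2\kappa_0)\rfloor$ and $\kappa=36\kappa_0$. Then $w\ge2$, $w\ge n/(4\kappa_0)$, and the size is at most $n$.

Let $\psi$ be a translation with $q$ quantifiers. The sentence $\chi=\forall\pv\cdot(\phi_w\to\psi)$ has a prenex form with $q+2w+1$ quantifiers. By Lemma~\ref{lem:gamma}, it distinguishes $\mathfrak A$ from $\mathfrak A_{v_0}$ for every $M$.

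\smallskip\noindent Item 1. Let $M=wh+1$. We show that the robber survives $wh$ rounds with one mark each. He keeps a \emph{current node} $t$, initially the root, and stands on an unmarked vertex of its row. Suppose that $t$ is not a leaf and that a new mark is placed. Since $M>wh$, some child $t'$ of $t$ has a completely unmarked row.
\begin{itemize}
\item If the row of $t$ still has an unmarked vertex, the robber moves to one, passing through the row of $t'$ if he has to move at all.
\item Otherwise he steps down into the row of $t'$, which becomes the current node.
\end{itemize}
Both moves avoid the earlier marks. A row is completely unmarked when its node becomes current, so each step down takes at least $w$ further rounds. The current node therefore cannot become a leaf before the end of round $wh$, and the robber survives.

By Lemma~\ref{lem:game}, $q+2w+1>wh$. Using $h\ge3$ and $d\le2h+2\le3h$, we get
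\[
q\ge w(h-2)\ge wh/3\ge wd/9\ge nd/\kappa .
\]

\smallskip\noindent Item 2. If $\psi$ has $k$ blocks, then $\chi$ has a prenex form with $k+1$ blocks. Play with their lengths, and take $M>q+2w+1$. In each round, the robber steps down to a child whose row is unmarked. He can do so for $h$ rounds, so Lemma~\ref{lem:game} gives $k+1>h$.\qed
\end{proof}

Taking $d=\lfloor n/\kappa\rfloor$, and using $d\le n$ in Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}
For both $\ldk$ and $\lr$, the worst-case size of a shortest translation of an instance of size at most $n$ is $\Theta(n^2)$.
\end{corollary}

\begin{remark}
The lower bounds concern translations in the sense of Definition~\ref{def:translation}, such as $\tau$ and $\tau^*$. They do not exclude shorter formulas for one particular interpretation.
\end{remark}

\section{Fewer Quantifier Blocks and Common Knowledge}\label{sec:further}

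\subsection{Size versus Alternation}

An instance is \emph{positive} if, in $[\phi]\alpha$, every $K_a$ and every $\square_P$ lies within an even number of negations and tests, counted together. This adapts the preserved formulas of~\cite{DK} to programs. For such instances, blocks can be saved at the expense of size.

\begin{theorem}\label{thm:tradeoff}
\begin{enumerate}
\item For $1\le k\le n$, every positive instance of size $n$ has a prenex translation with $4k+1$ blocks and size $2^{O(n/k)}n^{O(1)}$.
\item For each $h\ge1$, there is a positive two-agent instance of $\ldk$ of size $O(h)$ such that, for every $k$, its prenex translations with $k$ blocks have more than $2^{h/(k+1)-1}-3$ quantifiers.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1. Take the circuit of Definition~\ref{def:compile} and delete the gates not reachable from the output. Give $\gate(\beta,C,\rho)$ the parity of the number of negations and tests around $\beta$, and give all gates $C,T,Z$ odd parity. In a positive instance, modal subformulas are even and the formulas of tests are odd. Every clause of Definition~\ref{def:compile} respects these parities, where a negation or the antecedent of an implication reverses parity. Hence every path from the output to a quantifier gate passes through an even number of negations. It follows that all paths from any one gate to quantifier gates have the same parity.

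Cut the list of gates into at most $k$ consecutive segments of length $O(n/k)$. Unfold each gate until quantifier-free formulas or gates of earlier segments are reached. This gives a tree with $2^{O(n/k)}$ nodes. Rename its bound variables to fresh ones and put it in prenex form. By the parity property, the prefix is a single block. The matrix is a Boolean combination of quantifier-free formulas and of earlier gates $g$ in which some cells $Y$ have been replaced by fresh variables $\mathbf y$. Each such renamed gate is equivalent to
\begin{equation}\label{eq:rename}
\forall Y\cdot(Y=\mathbf y\to g).
\end{equation}
Rebuilding the segments in order, we add at most two to the depth per segment. The new circuit has depth at most $2k$ and size $2^{O(n/k)}n^{O(1)}$. Apply Proposition~\ref{prop:formula} with the quadratic selector, and finish as in Theorem~\ref{thm:main}.

\smallskip\noindent Item 2. Take $w=1$ and $M=2$, so that row tuples are single elements. Let $a$ observe only $x$, and let $b$ observe only $y$. Put $\phi=(x=y\vee\f{Ver}(y,x))$ and
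\begin{align*}
\beta_1&=\hat K_b\big(\f{Ver}(y,x)\wedge\f{First}(x)\big)\wedge\hat K_b\big(\f{Ver}(y,x)\wedge\neg\f{First}(x)\big),\\
\beta_2&=\hat K_a(x=y).
\end{align*}
Let $\alpha_h$ consist of $h$ copies of $[\beta_1][\beta_2]$ followed by $\bot$. The instance $(\phi,\alpha_h)$ is positive.

Let $W_j$ be the set of states of $\sem{\phi}$ in which both values lie in $U_j$. Thus $W_0=\sem{\phi}$. By~\eqref{eq:U}, announcing $\beta_1$ in $W_j$ retains the states with $y\in U_{j+1}$. A state $(u,u)$ then remains iff $u\in U_{j+1}$, so announcing $\beta_2$ next yields $W_{j+1}$. Consequently $\sem{\phi}\models\alpha_h$ iff $U_h=\varnothing$.

Let $\psi$ be a prenex translation with $k$ blocks and $q$ quantifiers. The sentence $\forall x\,y\cdot(\phi\to\psi)$ distinguishes $\mathfrak A$ from $\mathfrak A_{v_0}$. Its prenex form has $k+1$ blocks, each of length at most $q+2$. Let $\ell=\lceil\log_2(q+3)\rceil$. Suppose that the robber is at the root of an unmarked subtree of height at least $\ell$. After at most $q+2$ new marks, one of the $2^\ell$ subtrees rooted $\ell$ levels below him is still unmarked, and he walks to its root. He would thus survive $k+1$ rounds if $(k+1)\ell\le h$. Lemma~\ref{lem:game} gives $\ell>h/(k+1)$, and so $q+3>2^{h/(k+1)-1}$.\qed
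\end{proof}

The translation $\tau$ of~\cite{BBMR} maps $(\phi,\alpha_h)$ to a chain of implications with existential antecedents, whose prenex form is universal. The case $k=1$ shows that it is exponentially large, and that so is every other universal translation of this instance.

\subsection{Common Knowledge}

For a non-empty group $A$, let $\mathit{CK}_A\beta$ hold at $(W,s)$ if $\beta$ holds at every state reachable from $s$ in $W$ by steps $\approx_a$ with $a\in A$. We allow this operator anywhere, including in tests.

An interpretation has \emph{few orbits} if, for some polynomial $p$ with natural coefficients, its automorphism group has at most $2^{p(r)}$ orbits on $\D^r$ for every $r$. Finite interpretations have few orbits. So do $(\mathbb N,=)$ and $(\mathbb Q,<)$, which have at most $r^r$ orbits of $r$-tuples.

\begin{theorem}
Fix an interpretation with few orbits. From an instance $(\phi,\alpha)$ of $\lr$ with common knowledge, one can compute in polynomial time a formula $\psi\in\fo$ such that, under this interpretation and for all $s\in\sem{\phi}$, we have $(\sem{\phi},s)\models\alpha$ iff $s\models_{\mathit{FO}}\psi$.
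\end{theorem}
\begin{proof}
We add a clause for $\mathit{CK}_A\beta$ to Definition~\ref{def:compile}. Let $(C,\rho)$ represent $W$, let $\mathbf x$ list the cells, and let $\mathbf y,\mathbf z$ be two further copies of them. Put
\begin{align*}
E_0(\mathbf x,\mathbf y)&=C(\mathbf x)\wedge C(\mathbf y)\wedge\textstyle\bigvee_{a\in A}\bigwedge_{v\in O_a(\rho)}x_v=y_v,\\
E_{j+1}(\mathbf x,\mathbf y)&=\exists\mathbf z\cdot\big(E_j(\mathbf x,\mathbf z)\wedge E_j(\mathbf z,\mathbf y)\big).
\end{align*}
By~\eqref{eq:obs}, two valuations satisfying $C$ are connected in the graph $E_0$ iff their states are connected by $A$-steps in $W$. This graph is reflexive, so $E_j$ expresses distance at most $2^j$.

The graph is first-order definable from $0$ and $1$. The distance between $\sigma$ and $\sigma'$ thus depends only on the orbit of $(0,1,\sigma,\sigma')$. A shortest path of length $\ell$ exhibits $\ell+1$ different distances, so all finite distances are smaller than $2^J$, where $J=p(2|X|+2)$. We may therefore set
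\[
\gate(\mathit{CK}_A\beta,C,\rho)=\forall\mathbf y\cdot\big(E_J(\mathbf x,\mathbf y)\to\gate(\beta,C,\rho)(\mathbf y)\big).
\]
This gate depends only on the cells in scope, and it satisfies Proposition~\ref{prop:compile}(a). Each renaming of a gate costs $O(n)$ size by~\eqref{eq:rename}, so the whole circuit has polynomial size. Apply Proposition~\ref{prop:formula} with the quadratic selector, and finish as in Theorem~\ref{thm:main}.\qed
\end{proof}

Corollary~\ref{cor:complexity} therefore extends to common knowledge over interpretations with few orbits.

\section{Related Work}

\paragraph{\bf First-Order Verification of Epistemic Properties of Programs.}
The closest result is Theorem~1 of~\cite{BBMR}, which builds on~\cite{GRB}. Further translations by the same authors appear in~\cite{BBMR23} and in the journal article~\cite{BBMR24}. Our semantics is that of~\cite{BBMR} with adjustable observers for records. Our gate for $K_a$ is the clause of~\cite{GRB,BBMR}, with the model shared instead of copied. To our knowledge, this line of work contains neither a polynomial translation for programs with tests on knowledge nor a lower bound on all translations. Single-assignment forms were used to obtain compact verification conditions for ordinary programs by Flanagan and Saxe~\cite{FS}.

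\paragraph{\bf Dynamic Epistemic Logics.}
Lutz~\cite{Lutz} showed that public announcements can give exponential succinctness over epistemic logic, and he gave polynomial reductions for satisfiability that use fresh propositional letters. In our setting, the counterpart of a fresh letter is an uninterpreted relation, which lies outside the theory of the data. Theorem~\ref{thm:main} adds no symbol to the signature.

For Boolean variables, PSPACE-completeness of symbolic model checking was proved by Behnke, Gattinger, Ghosh and Wang~\cite{BGGW}. Propositional dynamic epistemic logic with common knowledge is treated in~\cite{CS}. The Boolean case of Corollary~\ref{cor:complexity} is thus to be expected. What the corollary adds is the equivalence for every data domain.

\paragraph{\bf Iterated Definitions.}
That iterated definitions can be expressed by polynomial-size first-order formulas goes back to constructions of Ferrante and Rackoff~\cite{FR} and of Solovay; see also Avigad~\cite{Avigad}. Applied to our circuit, these constructions would give a polynomial bound. The optimal bound $O(nd)$ also uses the treatment of a whole level at once and the selector of Lemma~\ref{lem:selector}.

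Buss and Johnson~\cite{BJ} studied the quantifier complexity of such formulas. For purely existential or purely universal definitions, they found the threshold $n/\log n$ for polynomial size, with a lower bound based on the switching lemma. Theorem~\ref{thm:tradeoff} gives the same threshold for positive instances. Its lower bound is realised by the announcements of two agents. The repeated squaring that we use for common knowledge is due to Savitch~\cite{Savitch}.

\paragraph{\bf Lower Bounds in Finite Model Theory.}
The parity structures and the technique of moving the odd vertex come from~\cite{CFI}, and F\"urer~\cite{Furer} used them to bound the number of rounds. Fluck, Seppelt and Spitzer~\cite{FSS} relate the number of variables and the quantifier depth to pursuit games. Our part is the choice of graph and its encoding by an epistemic instance of size $O(w+h)$ that requires $\Omega(wh)$ quantifiers.

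\section{Conclusions}

Loop-free knowledge-based programs, with recall and the visibility of choices specified for each command, admit first-order translations of size $O(nd)$ over domains with equality and at least two elements. For translations that are correct under every interpretation, this is optimal in the range given by Theorem~\ref{thm:lower}, and the worst-case size is $\Theta(n^2)$.

We have not implemented the translation. Smaller formulas need not be easier for current SMT solvers, since by Theorem~\ref{thm:tradeoff} they can require more quantifier alternation. Finding the best balance in practice remains open, as does the optimal size for particular theories such as linear arithmetic.

\end{document}
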